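\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,bm}
\usepackage{parskip}
\usepackage{fullpage}

\newcommand{\Vh}{\widehat V}
\newcommand{\Lh}{\widehat\Lambda}
\newcommand{\Ah}{\widehat A}
\newcommand{\Pp}{{\bm\Pi}_{+}}
\newcommand{\Pm}{{\bm\Pi}_{-}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\Lip}{Lip}

\newenvironment{proof}[1][Proof]{\paragraph{#1:}}{\hfill$\square$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\begin{frontmatter}

\title{Accuracy and optimality of projection to the semidefinite cone\\
in unitarily invariant norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

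\begin{abstract}
Projection to the positive semidefinite cone is nonexpansive in the Frobenius
norm, and this gives gap-independent error bounds for approximate projections.
In other norms, such as the trace norm, it has no Lipschitz constant
independent of the dimension. We determine how much is lost, and whether a
different map could avoid the loss. In every unitarily invariant norm and every
dimension, the projection amplifies a perturbation of relative size $t$ by at
most $\pi^{-1}\log\log(1/t)+O(1)$. In the trace norm this is optimal, including
the constant $\pi^{-1}$, among all maps that restore semidefiniteness.
Moreover, no such map has a smaller dimension-independent Lipschitz constant
than the projection, unless the norm is equivalent to the spectral norm. It
follows that the trace class is a counterexample to the Lipschitz decomposition
problem for ordered Banach spaces.
\end{abstract}

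\begin{keyword}
positive semidefinite cone \sep matrix nearness problem \sep
unitarily invariant norm \sep Lipschitz retraction \sep matrix absolute value
\MSC[2010] 15A45 \sep 15A60 \sep 15B48 \sep 46B40 \sep 47A55 \sep 65F15
\end{keyword}

\end{frontmatter}

\section{Introduction}
Many computations produce a symmetric matrix that ought to be positive
semidefinite and is not. Examples are estimated covariance
matrices~\cite{Higham1988}, the iterates of first-order methods for semidefinite
programming~\cite{RGN2022}, and estimates of quantum states, whose errors are
measured in the trace norm~\cite{Guta2020}. The usual remedy is the projection
$\Pp(A)$, which replaces the negative eigenvalues of $A$ by zero. It gives a
nearest positive semidefinite matrix in every unitarily invariant
norm~\cite[Lemma~2.1]{GNR2020}.

Suppose that an eigensolver returns an orthonormal matrix $\Vh$ and a matrix
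$\Lh\succeq0$ of approximate positive eigenvalues, with residual
$R=A\Vh-\Vh\Lh$. Goulart, Nakatsukasa and Rontsis~\cite{GNR2020} proved that
\begin{equation}\label{eq:GNR}
 \|\Vh\Lh\Vh^T-\Pp(A)\|_F\le\sqrt2\,\norm{R}_F
\end{equation}
when $\Lh=\Vh^TA\Vh$ and $\Vh_\perp^TA\Vh_\perp\preceq0$, however close the
eigenvalues of $A$ are to zero. Their argument views $\Vh\Lh\Vh^T$ as the exact
projection of a nearby matrix and then uses the nonexpansiveness of $\Pp$. They
observed that the second step fails in the spectral and trace norms, and that in
general $\Pp(A)$ is only one of several nearest matrices. This leaves two
questions. How accurate is an approximate projection in a general unitarily
invariant norm? And if accuracy is lost, is the fault with $\Pp$, or would any
way of restoring semidefiniteness suffer equally?

Since $\Pp(A)=(A+|A|)/2$, the first question concerns the matrix absolute
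value. Davies~\cite{Davies1988} showed that this map is Lipschitz in the
Schatten $p$-norms for $1<p<\infty$, and that in the trace norm its Lipschitz
constant grows like $\log n$ with the dimension $n$. Kosaki~\cite{Kosaki1992}
characterized the norms in which it is Lipschitz; see \cite{CMPS2014,Long2026}
for the size of the Schatten constants of related maps. In the spectral norm it
is not Lipschitz. There, Kato~\cite{Kato1973} showed that a perturbation of
relative size $t$ is amplified by $O(\log(1/t))$, and Aleksandrov and
Peller~\cite{AP2011} improved this to the correct order $\log\log(1/t)$. The
best dimension-independent estimate known to us that holds in \emph{all}
unitarily invariant norms is~\cite[\S X.2]{Bhatia1997}
\begin{equation}\label{eq:sqrt}
 \norm{\,|A|-|B|\,}\le\sqrt{2\norm{A+B}\norm{A-B}},
\end{equation}
which allows half of the significant digits to be lost.

Our first result is that almost nothing is lost. In every unitarily invariant
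norm,
\begin{equation}\label{eq:mainsimple}
 \norm{\Pp(A)-\Pp(B)}\le
 \left(\frac1\pi\log\log\Bigl(e^2+\frac{\norm{A}}{\norm{A-B}}\Bigr)+19\right)
 \norm{A-B}
\end{equation}
(Theorem~\ref{thm:upper}). This gives a version of \eqref{eq:GNR} in every such
norm, with no dependence on a gap or on the dimension
(Corollary~\ref{cor:residual}). We have not tried to optimize the additive
constant.

To state the second question precisely, call a continuous map
$F:\Sym^n\to\Sym_+^n$ a \emph{repair} if
\begin{equation}\label{eq:repair}
 F(0)=0\qquad\text{and}\qquad F(A)\succeq A\quad\text{for all }A\succeq0 .
\end{equation}
Every continuous retraction onto the cone is a repair, and so is every
continuous choice of a nearest semidefinite matrix. A repair need not be
defined through eigenvalues, nor respect orthogonal changes of basis. The
freedom can be useful: in the spectral norm, Halmos's nearest matrix
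$A+\norm{\Pm(A)}_2I$~\cite{Halmos1972} is a $2$-Lipschitz function of $A$. We
show that this is essentially the only norm in which changing the map improves
the dimension-independent constant.
\begin{enumerate}[i)]
\item In the trace norm, the amplification factor in \eqref{eq:mainsimple} is
optimal among \emph{all} repairs, up to the additive constant
(Theorem~\ref{thm:lower}).
\item In the trace norm, the least Lipschitz constant of a repair on $\Sym^n$
is $\pi^{-1}\log\log n+O(1)$. An explicit smoothing of $\Pp$ attains this, and
does at least as well in every other norm (Theorem~\ref{thm:smooth}).
\item In any unitarily invariant norm that is not equivalent to the spectral
norm, the least dimension-independent Lipschitz constant of a repair is
\emph{equal} to that of $\Pp$ (Theorem~\ref{thm:rigid}).
\end{enumerate}

These results also settle a question about ordered Banach spaces. If a closed
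cone generates a Banach space, every element can be written as $x=x^+-x^-$ with
$x^\pm$ in the cone and depending continuously on $x$~\cite{dJM2014}. The
\emph{Lipschitz decomposition problem}~\cite{Messerschmidt2019} asks whether
$x^\pm$ can always be chosen Lipschitz. We are not aware of an earlier answer.
Corollary~\ref{cor:decomposition} shows that the answer is no, already for the
trace class with its usual order.

The double logarithm arises as follows. The corner of $x\mapsto\max(x,0)$ looks
the same at all scales, and eigenvalues spread over $J$ scales amplify a
perturbation by about $\pi^{-1}\log J$. In the spectral norm only
$J\approx\log(1/t)$ scales matter, because eigenvalues smaller than the
perturbation can be ignored. In the trace norm they cannot be ignored, as there
may be arbitrarily many. We show instead that each individual singular value of
the error is influenced by only about $\log(1/t)$ scales. For the lower bounds,
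note that a repair can round off the corner only by moving eigenvalues near
zero. If those eigenvalues have high multiplicity, this is expensive in every
norm for which $\norm{I_n}\to\infty$.

\emph{Notation}.
$\Sym^n$ and $\Sym^n_+$ are the real symmetric and positive semidefinite
matrices of order $n$; the proofs apply equally to Hermitian matrices. We put
$\Pm(A)=A-\Pp(A)$. Throughout, $\norm{\cdot}$ is a unitarily invariant norm,
given by one symmetric gauge function for matrices of all sizes and normalized
so that $\norm{I_1}=1$. Thus $\norm{X}_2\le\norm{X}\le\norm{X}_*$, where
$\norm{\cdot}_2$ and $\norm{\cdot}_*$ are the spectral and trace norms. The
norm is equivalent to the spectral norm exactly when $\sup_n\norm{I_n}<\infty$.
The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and $n_X(s)$
is the number that exceed $s$. We write $\circ$ for the entrywise product,
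$\mathbf 1$ for the vector of ones, $\Vh_\perp$ for an orthonormal complement
of $\Vh$, and $\Lip F$ for the Lipschitz constant of $F$. Logarithms are
natural unless marked otherwise.

\section{An upper bound for the projection error}\label{sec:upper}
We first outline the argument. Let $A=U\diag(\lambda_i)U^T$ and
$B=V\diag(\lambda_j')V^T$ be eigendecompositions, and put $Z=U^T(A-B)V$. Then
$Z_{ij}=(\lambda_i-\lambda_j')(U^TV)_{ij}$, and so for any function $f$
\begin{equation}\label{eq:loewner}
 U^T\bigl(f(A)-f(B)\bigr)V=M\circ Z
 \quad\text{whenever}\quad
 f(\lambda_i)-f(\lambda_j')=M_{ij}(\lambda_i-\lambda_j').
\end{equation}
For $f(x)=\max(x,0)$, the only difficult entries are those that pair a positive
eigenvalue $a$ with a negative eigenvalue $-b$. There $M_{ij}=a/(a+b)$. We fix a
large number $\kappa$ and sort the eigenvalues by the \emph{level} of their
modulus,
\[
 \lev(x):=\lfloor\log x/\log\kappa\rfloor .
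\]
Within one level, multiplication by $a/(a+b)$ costs $\pi^{-1}\log\log\kappa$.
Between levels, $a/(a+b)$ is close to a staircase of zeros and ones. The
staircase has no dimension-independent bound on general matrices, but it does
on $Z$, up to an error of order $1/\kappa$.

\begin{theorem}\label{thm:upper}
For all $A,B\in\Sym^n$, all $\kappa\ge e^2$ and every unitarily invariant norm,
\begin{equation}\label{eq:upper}
 \norm{\Pp(A)-\Pp(B)}\le
 \Bigl(\frac1\pi\log\log\kappa+15\Bigr)\norm{A-B}
 +\frac4\kappa\norm{\Pp(A)} .
\end{equation}
\end{theorem}

The choice $\kappa=e^2+\norm{A}/\norm{A-B}$ gives \eqref{eq:mainsimple}. The
proof needs two lemmas. The first is in the spirit of the multiplier estimates
in~\cite{AP2011}, and we include a proof in order to track the leading
constant. The second is what allows us to pass from the spectral norm to all
others.

\begin{lemma}\label{lem:mellin}
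Let $a_i\ge\alpha>0$ and $0<b_j\le\beta$, and put $N_{ij}=b_j/(a_i+b_j)$. Then
for every matrix $Z$ of the same size as $N$,
\begin{equation}\label{eq:far}
 \norm{N\circ Z}\le\tfrac12\sqrt{\beta/\alpha}\,\norm{Z}.
\end{equation}
If $\beta/\alpha\le e^W$ with $W\ge2$, then also
\begin{equation}\label{eq:near}
 \norm{N\circ Z}\le\Bigl(\frac1\pi\log W+2.2\Bigr)\norm{Z}.
\end{equation}
\end{lemma}
\begin{proof}
For $z>0$, Mellin inversion gives
\[
 \frac z{1+z}=\frac1{2\mathrm i}\int_\Gamma\frac{z^s}{\sin\pi s}\,ds ,
\]
where $\Gamma$ is the line $\operatorname{Re}s=1/2$, oriented upwards. By
Cauchy's theorem, $\Gamma$ may also be the imaginary axis with the segment
$[-\mathrm i/W,\mathrm i/W]$ replaced by a semicircle in the right half-plane.
Taking $z=b_j/a_i$, we obtain on either contour
\[
 \norm{N\circ Z}
 =\frac12\norm{\int_\Gamma\diag(a_i^{-s})\,Z\,\diag(b_j^{s})\frac{ds}{\sin\pi s}}
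 \le\frac{\norm{Z}}2\int_\Gamma
 \frac{(\beta/\alpha)^{\operatorname{Re}s}}{|\sin\pi s|}\,|ds| .
\]
The first contour gives \eqref{eq:far}, as
$\int_{\mathbb R}d\tau/\cosh\pi\tau=1$. On the second, the two straight parts
contribute
\[
 \int_{1/W}^\infty\frac{d\tau}{\sinh\pi\tau}
 =\frac1\pi\log\coth\frac\pi{2W}\le\frac1\pi\log W .
\]
On the semicircle we have $|\sin\pi s|\ge2|s|=2/W$ and
$(\beta/\alpha)^{\operatorname{Re}s}\le e$. It therefore contributes at most
$\pi e/4<2.2$.
\end{proof}

\begin{lemma}\label{lem:staircase}
Let $\kappa\ge3$ and $Z=\diag(a_i)\,O+O\diag(b_j)$, where $a_i,b_j>0$ and
$\norm{O}_2\le1$. Let $T$ be obtained from $Z$ by keeping the entries with
$\lev(a_i)>\lev(b_j)$ and setting the others to zero. Then
\[
 \norm{T}\le4\norm{Z}+\frac2\kappa\norm{\diag(a_i)} .
\]
\end{lemma}
\begin{proof}
Write $T=\sum_kT_k$, where $T_k$ consists of the rows with $\lev(a_i)=k$. Apart
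from zero rows and columns, $T_k$ is the submatrix of $Z$ on these rows and on
the columns with $b_j<\kappa^k$. Hence
\begin{equation}\label{eq:strip}
 \norm{T_k}_2\le\kappa^{k+1}+\kappa^k
 \qquad\text{and}\qquad n_{T_k}(s)\le n_Z(s)\quad(s>0).
\end{equation}
Fix $s>0$ and let $k=\lev(s)$. We divide the terms $T_l$ into three groups.
\begin{enumerate}[i)]
\item Those with $l<k$ satisfy
$\sum_{l<k}\norm{T_l}_2^2\le\kappa^{2k}(\kappa+1)/(\kappa-1)\le2s^2$,
by \eqref{eq:strip}.
\item Each of $T_k$ and $T_{k+1}$ is the sum of a matrix of rank at most
$n_Z(s)$ and a matrix of spectral norm at most $s$, both supported on its own
rows.
\item Those with $l\ge k+2$ occupy only rows with $a_i>\kappa s$. Their sum has
rank at most the number of such rows.
\end{enumerate}
For matrices supported on disjoint rows, the squared spectral norm of the sum
is at most the sum of the squared spectral norms. So $T$ is within spectral
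distance $(2s^2+s^2+s^2)^{1/2}=2s$ of a matrix of rank at most
\[
 2n_Z(s)+\#\{i:a_i>\kappa s\}=n_G(s),
 \qquad G:=Z\oplus Z\oplus\kappa^{-1}\diag(a_i).
\]
Thus $n_T(2s)\le n_G(s)$ for all $s>0$. This means that
$\sigma_i(T)\le2\sigma_i(G)$ for all $i$, and so $\norm{T}\le2\norm{G}$.
\end{proof}

We also use a standard fact about block structure~\cite[Ch.~IV]{Bhatia1997}.
Let $Z_1,Z_2,\dots$ be submatrices of $Z$, no two of which share a row or a
column. If $\norm{X_k}\le c\norm{Z_k}$ for each $k$ in every unitarily invariant
norm, then
\begin{equation}\label{eq:pinch}
 \norm{X_1\oplus X_2\oplus\cdots}\le c\norm{Z_1\oplus Z_2\oplus\cdots}
 \le c\norm{Z}
\end{equation}
in every such norm. The first inequality follows from Fan dominance, and the
second from pinching.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By continuity we may assume that $A$ and $B$ are nonsingular. We bound
$M\circ Z$ in \eqref{eq:loewner}, where $\norm{Z}=\norm{A-B}$. Here $M_{ij}=0$
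if both eigenvalues are negative, and $M_{ij}=1$ if both are positive. The
latter entries form a submatrix, and contribute at most $\norm{Z}$.

If the signs differ, call the eigenvalues $a$ and $-b$, with $a,b>0$, and let
$d=\lev(a)-\lev(b)$. Then
\begin{equation}\label{eq:split}
 M_{ij}=\frac a{a+b}=1_{\{d>0\}}+m_d(a,b),\qquad
 m_d(a,b):=\begin{cases}-b/(a+b),&d>0,\\ \phantom{-}a/(a+b),&d\le0.\end{cases}
\end{equation}
Fix $d$. The entries with this value of $d$ form a family of submatrices of
$Z$, one for each level of $b$ and each of the two arrangements of signs. No two
of them share a row or a column. We may therefore apply Lemma~\ref{lem:mellin}
to each, transposing where necessary, and combine the results by
\eqref{eq:pinch}.

For $d=0$ we write $m_0=1-b/(a+b)$ and use \eqref{eq:near} with
$W=\log\kappa$. The contribution is at most
$(\pi^{-1}\log\log\kappa+3.2)\norm{Z}$. For $d\neq0$ we use \eqref{eq:far} with
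$\beta/\alpha=\kappa^{1-|d|}$, exchanging the roles of $a$ and $b$ if $d<0$.
The contributions add up to at most
\[
 \sum_{d\ne0}\tfrac12\kappa^{(1-|d|)/2}\norm{Z}
 =\frac{\norm{Z}}{1-\kappa^{-1/2}}\le1.6\norm{Z}.
\]

It remains to treat the term $1_{\{d>0\}}$. The block of $Z$ with
$\lambda_i>0>\lambda_j'$ has the form required in Lemma~\ref{lem:staircase},
with $O$ a submatrix of the orthogonal matrix $U^TV$. So does the negative of
the transpose of the block with $\lambda_i<0<\lambda_j'$. Together they
contribute at most
\[
 8\norm{Z}+\frac2\kappa\bigl(\norm{\Pp(A)}+\norm{\Pp(B)}\bigr).
\]
Finally, $\norm{\Pp(B)}\le\norm{\Pp(A)}+\norm{Z}$, because $\norm{\Pp(\cdot)}$
is the distance to the negative semidefinite cone. Since
$1+3.2+1.6+8+2/\kappa<15$, we obtain \eqref{eq:upper}.
\end{proof}

The backward error construction of~\cite{GNR2020} now yields a residual bound.

\begin{corollary}\label{cor:residual}
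Let $A\in\Sym^n$, let $\Vh$ be an $n\times k$ orthonormal matrix and let
$\Lh\in\Sym^k_+$. Put $R=A\Vh-\Vh\Lh$, $D=\Vh_\perp^TA\Vh_\perp$ and
$\eta=2\norm{R}+\norm{\Pp(D)}$. If $\eta>0$, then in every unitarily invariant
norm
\begin{equation}\label{eq:residual}
 \|\Vh\Lh\Vh^T-\Pp(A)\|\le
 \left(\frac1\pi\log\log\Bigl(e^2+\frac{\|\Lh\|}{\eta}\Bigr)+19\right)\eta .
\end{equation}
\end{corollary}
\begin{proof}
The matrix $\Ah=\Vh\Lh\Vh^T+\Vh_\perp\Pm(D)\Vh_\perp^T$ has
$\Pp(\Ah)=\Vh\Lh\Vh^T$, and
\[
 A-\Ah=R\Vh^T+\Vh R^T\Vh_\perp\Vh_\perp^T+\Vh_\perp\Pp(D)\Vh_\perp^T .
\]
Thus $\|A-\Ah\|\le\eta$. Apply Theorem~\ref{thm:upper} to the pair $(\Ah,A)$
with $\kappa=e^2+\|\Lh\|/\eta$.
\end{proof}

The bound involves the same data as the Frobenius norm bounds
of~\cite{GNR2020}, together with $\|\Lh\|$. In particular, it does not depend
on the size of the negative part of $A$. If the projection is formed by
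subtracting approximate negative eigenpairs, one applies the corollary to $-A$.

Theorem~\ref{thm:upper} also improves the order of \eqref{eq:sqrt} for
nonsymmetric matrices. The $(2,2)$ block of
$\Pp\bigl(\bigl[\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\bigr]\bigr)$ is
$|X|/2$, where $|X|=(X^TX)^{1/2}$, and this projection has norm $\norm{X}$.
Hence, for $X\ne Y$ and every unitarily invariant norm,
\[
 \norm{\,|X|-|Y|\,}\le
 \left(\frac4\pi\log\log\Bigl(e^2+\frac{\norm{X}}{\norm{X-Y}}\Bigr)+68\right)
 \norm{X-Y}.
\]

\subsection{When any nearest matrix will do}
In the spectral norm, the nearest semidefinite matrix is usually not unique.
Goulart, Nakatsukasa and Rontsis~\cite[\S2.2]{GNR2020} remark that the error
could then be measured to the \emph{set} of nearest matrices. They go on to
conjecture a spectral norm analogue of \eqref{eq:GNR} for the particular choice
$\Pp(A)$, perhaps with the same constant $\sqrt2$. The next result does not
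decide the conjecture for that choice. It proves the bound, with no logarithm,
for the distance to the set.

\begin{theorem}\label{thm:set}
In Corollary~\ref{cor:residual}, suppose that $\Lh=\Vh^TA\Vh$ and $D\preceq0$.
Then there is a matrix $X\succeq0$, nearest to $A$ in the spectral norm, such
that
\[
 \|\Vh\Lh\Vh^T-X\|_2\le\frac{1+\sqrt{17}}4\norm{R}_2\le\sqrt2\norm{R}_2 .
\]
\end{theorem}
\begin{proof}
In the basis $[\Vh\ \Vh_\perp]$ we have
$A=\bigl[\begin{smallmatrix}\Lh&G^T\\G&D\end{smallmatrix}\bigr]$ with
$\norm{G}_2=\norm{R}_2=:r$. Let $\delta=\norm{\Pm(A)}_2$ be the distance from
$A$ to the cone. If $\delta=0$, then $D=0$ and $G=0$, and we take $X=A$.
Otherwise put
\[
 Y=G(\Lh+\delta I)^{-1},\qquad
 S=\delta I+D-Y(\Lh+\delta I)Y^T,\qquad
 X=\begin{bmatrix}I\\Y\end{bmatrix}\Lh\begin{bmatrix}I\\Y\end{bmatrix}^T .
\]
The matrix $S$ is a Schur complement in $A+\delta I\succeq0$, so $S\succeq0$.
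As $D\preceq0$, we also have
\begin{equation}\label{eq:schur}
 Y\Lh Y^T+\delta YY^T+S\preceq\delta I .
\end{equation}
Now
\[
 \delta I+(A-X)=\begin{bmatrix}\delta I&\delta Y^T\\ \delta Y&\delta YY^T+S\end{bmatrix},
 \qquad
 \delta I-(A-X)=\begin{bmatrix}\delta I&-\delta Y^T\\-\delta Y&2\delta I-\delta YY^T-S\end{bmatrix}.
\]
Their Schur complements are $S$ and $2\delta I-2\delta YY^T-S$, and both are
positive semidefinite by \eqref{eq:schur}. So $\norm{A-X}_2\le\delta$, and $X$
is a nearest matrix.

The off-diagonal block of $X-(\Lh\oplus0)$ is $Y\Lh$, of norm at most $r$. Its
only nonzero diagonal block is $Y\Lh Y^T$. This has norm at most $\delta$ by
\eqref{eq:schur}, and at most $r^2/(4\delta)$ because
$x/(x+\delta)^2\le1/(4\delta)$ for $x\ge0$. Its norm is therefore at most $r/2$.
Hence $\|X-(\Lh\oplus0)\|_2$ is at most the largest eigenvalue of
$\bigl[\begin{smallmatrix}0&r\\r&r/2\end{smallmatrix}\bigr]$, which is
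$(1+\sqrt{17})r/4$.
\end{proof}

\section{Bounding $\norm{F(A)-F(B)}_*$ from below}\label{sec:lower}
We now show that in the trace norm no repair improves on
Theorem~\ref{thm:upper} by more than an additive constant in the amplification
factor.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let
$0<t\le1/3$ and $n\ge1/t$, and let $F$ be any repair on $\Sym^n$. Then there are
$A,B\in\Sym^n$ with $\norm{A}_*,\norm{B}_*\le1$ and $\norm{A-B}_*\le t$ such
that
\begin{equation}\label{eq:lower}
 \norm{F(A)-F(B)}_*\ge\Bigl(\frac1\pi\log\log\frac1t-C\Bigr)t .
\end{equation}
It suffices that $F$ be defined, continuous and positive semidefinite, and
satisfy \eqref{eq:repair}, on the unit ball of the trace norm.
\end{theorem}

By comparison, \eqref{eq:upper} with $\kappa=e^2+1/t$ shows that for $F=\Pp$ the
left side of \eqref{eq:lower} never exceeds
$(\pi^{-1}\log\log(e^2+1/t)+19)t$.

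The proof first makes $F$ symmetric by averaging, a familiar device for
nonlinear projections~\cite{Lindenstrauss1964}. Call $F$ \emph{equivariant} if
$F(QAQ^T)=QF(A)Q^T$ for all orthogonal $Q$.

\begin{lemma}\label{lem:average}
Let $F$ be a repair that satisfies $\norm{F(A)-F(B)}\le L(\norm{A-B}+t)$, where
$t\ge0$, either on $\Sym^n$ or on the unit ball. Then some equivariant repair
satisfies the same bound on the same set. If $F$ is equivariant, then for each
$A$ there is a function $\phi_A\ge0$ on the spectrum of $A$ with
$F(A)=\phi_A(A)$.
\end{lemma}
\begin{proof}
Replace $F(A)$ by $\int Q^TF(QAQ^T)Q\,dQ$, where $dQ$ is the Haar probability
measure on the orthogonal group. Continuity, semidefiniteness,
\eqref{eq:repair} and the bound are all preserved. If $F$ is equivariant, then
$F(A)$ commutes with every orthogonal matrix that commutes with $A$. It is
therefore a multiple of the identity on each eigenspace of $A$.
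\end{proof}

The next lemma adapts the classical use of Hilbert's inequality for triangular
truncation~\cite{ACN1992,Davies1988}. Its point is that it applies to an
arbitrary nonnegative function $\phi$.

\begin{lemma}\label{lem:hilbert}
Let $a_i=2^ia_0>0$ and $\phi(\pm a_i)\ge0$ for $i=1,\dots,J$. Define
\begin{equation}\label{eq:M}
 M_{ij}=\frac{\phi(a_i)-\phi(-a_j)}{a_i+a_j},\qquad
 g_i=\frac{\phi(a_i)+\phi(-a_i)}{a_i}.
\end{equation}
Then $\pi\norm{M}_*\ge\sum_{i=1}^Jg_i\log(i/4)$.
\end{lemma}
\begin{proof}
By Hilbert's inequality, the matrix with off-diagonal entries $1/(i-j)$ and zero
diagonal has spectral norm at most $\pi$. Pairing it with $M$, and exchanging
$i$ and $j$ in the terms that contain $\phi(-a_j)$, we get
\[
 \pi\norm{M}_*\ge\sum_{i\ne j}\frac{M_{ij}}{i-j}=\sum_ig_iw_i,
 \qquad w_i:=\sum_{j\ne i}\frac{a_i}{(a_i+a_j)(i-j)} .
\]
Moreover
\[
 w_i=\sum_{d=1}^{i-1}\frac1d\Bigl(1-\frac1{1+2^d}\Bigr)
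 -\sum_{d=1}^{J-i}\frac1{d(1+2^d)}
 \ge\log i-2\sum_{d\ge1}\frac{2^{-d}}d=\log(i/4).
\]
Since $g_i\ge0$, the result follows.
\end{proof}

The matrix $M$ appears when we rotate eigenvectors. With $a_i$ as in the lemma,
put
\begin{equation}\label{eq:rotation}
 A_0=\diag(a_i)\oplus\diag(-a_i),\qquad
 S=\begin{bmatrix}0&-Y\\Y^T&0\end{bmatrix},\qquad Y_{ij}=\frac1{a_i+a_j}.
\end{equation}
Then $\norm{S}_2\le J/(4a_0)$, and the commutators with $S$ are
\begin{equation}\label{eq:commutators}
 [S,A_0]=\begin{bmatrix}0&\mathbf1\mathbf1^T\\\mathbf1\mathbf1^T&0\end{bmatrix},
 \qquad
 [S,\phi(A_0)]=\begin{bmatrix}0&M\\M^T&0\end{bmatrix}.
\end{equation}
Their trace norms are $2J$ and $2\norm{M}_*$. Since $e^{\theta S}$ is
orthogonal, Taylor's theorem gives, for any $X$,
\begin{equation}\label{eq:taylor}
 \norm{e^{\theta S}Xe^{-\theta S}-X-\theta[S,X]}_*
 \le2\theta^2\norm{S}_2^2\norm{X}_* .
\end{equation}

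\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Lt$ be the largest value of the left side of \eqref{eq:lower} over all
admissible pairs $A,B$. Padding the argument of $F$ with zeros and taking a
leading principal submatrix of its value gives a repair in any smaller
dimension, and does not increase $L$. So we may assume $n=\lfloor1/t\rfloor$.
Dividing a line segment into pieces of length at most $t\le1/n$ shows that
\begin{equation}\label{eq:coarse}
 \norm{F(A)-F(B)}_*\le L\Bigl(\norm{A-B}_*+\frac1n\Bigr)
 \qquad\text{if }\norm{A}_*,\norm{B}_*\le1 .
\end{equation}
We will deduce from \eqref{eq:coarse} that $L\ge\pi^{-1}\log\log n-O(1)$. We may
assume that $n$ is large, that $L\le\log\log n$ and, by
Lemma~\ref{lem:average}, that $F$ is equivariant.

Set
\[
 J=\lfloor\tfrac16\log_2n\rfloor,\qquad a_i=2^in^{-1/2},\qquad
 N=\lfloor n^{1/3}/4\rfloor ,
\]
so that $\sum_{i=1}^Ja_i\le2n^{-1/3}$. Let $A$ be a diagonal matrix in which,
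for $i=1,\dots,J$, the entry $a_i$ occurs $N$ times and the entry $-a_i$ occurs
once. The remaining diagonal entries, at least $n/2$ of them, are zero. Then
$\norm{A}_*\le1$. Write $F(A)=\phi(A)$ with $\phi\ge0$, and define $M$ and $g_i$
by \eqref{eq:M}.

\emph{The positive eigenvalues cannot move down much.}
We have $F(\Pp(A))\succeq\Pp(A)$. Taking the trace over the eigenspace of $a_i$
gives
\[
 N\bigl(a_i-\phi(a_i)\bigr)\le\norm{F(\Pp(A))-F(A)}_*
 \le L\bigl(2n^{-1/3}+n^{-1}\bigr).
\]
As $a_i\ge n^{-1/2}$, it follows that
\begin{equation}\label{eq:glower}
 g_i\ge1-\gamma,\qquad\text{where }\gamma=O(Ln^{-1/6}).
\end{equation}

\emph{No eigenvalue can move up much.}
Since $F(0)=0$, we have $\frac n2\phi(0)\le\norm{F(A)}_*\le2L$. Now exchange one
diagonal entry $\pm a_i$ of $A$ with a zero entry. By equivariance and
\eqref{eq:coarse}, $2|\phi(\pm a_i)-\phi(0)|\le L(2a_i+1/n)$. Hence
\begin{equation}\label{eq:gupper}
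 \phi(\pm a_i)\le La_i+5L/n\le2La_i,\qquad g_i\le4L .
\end{equation}

\emph{A small rotation.}
Order the diagonal so that $A=A_0\oplus A_1$, with $A_0$ as in
\eqref{eq:rotation}. Let $Q=e^{S/n}\oplus I$ and $B=QAQ^T$, so that
$F(B)=Q\phi(A)Q^T$. We have $\norm{S}_2^2\le J^2n/16$ and
$\norm{A_0}_*\le4n^{-1/3}$, and $\norm{\phi(A_0)}_*\le8Ln^{-1/3}$ by
\eqref{eq:gupper}. For large $n$ we have $J^2n^{-1/3}\le1$. The remainder in
\eqref{eq:taylor} with $\theta=1/n$ is then at most $1/n$ for $X=A_0$, and at
most $L/n$ for $X=\phi(A_0)$. So \eqref{eq:commutators} and \eqref{eq:coarse}
give
\[
 \frac{2\norm{M}_*-L}n\le\norm{F(B)-F(A)}_*\le\frac{L(2J+2)}n ,
\]
and hence $\norm{M}_*\le L(J+2)$.

We now apply Lemma~\ref{lem:hilbert}, using \eqref{eq:gupper} for $i\le3$ and
\eqref{eq:glower} for $i\ge4$. Since $4\sum_{i\le3}\log(4/i)<10$ and
$\sum_{i=1}^J\log(i/4)\ge J(\log J-3)$, we obtain
\[
 \pi L(J+2)\ge(1-\gamma)J(\log J-3)-10L .
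\]
Both $L/J$ and $\gamma\log J$ tend to zero as $n\to\infty$. Therefore
$L\ge\pi^{-1}\log J-O(1)=\pi^{-1}\log\log n-O(1)$.
\end{proof}

The same rotation shows that the residual bound \eqref{eq:residual} is sharp in
the trace norm, up to its additive constant.

\begin{example}
Take $a_i=2^i$ in \eqref{eq:rotation} with $J\ge2$, and let
\[
 \theta=4^{-J},\qquad A=e^{\theta S}A_0e^{-\theta S},\qquad
 \Vh=\begin{bmatrix}I_J\\0\end{bmatrix},\qquad\Lh=\diag(a_i).
\]
The remainder in \eqref{eq:taylor} is at most $\theta$, both for $X=A_0$ and for
$X=\Pp(A_0)$. Hence $D\prec0$, and $\eta=2\norm{R}_*$ lies between
$2\theta(J-1)$ and $2\theta(J+1)$. In particular $\|\Lh\|_*/\eta\le8^J$.
Lemma~\ref{lem:hilbert} with $\phi(x)=\max(x,0)$ gives
\[
 \|\Vh\Lh\Vh^T-\Pp(A)\|_*\ge2\theta\norm{M}_*-\theta
 \ge\Bigl(\frac1\pi\log J-O(1)\Bigr)\eta .
\]
\end{example}

\subsection{When the dimension is fixed}
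In a fixed dimension, $\Pp$ is not the best conditioned repair. Its trace norm
Lipschitz constant, of order $\log n$, can be reduced to the order $\log\log n$
by an arbitrarily small relative change. We use a smoothing function that is
standard in semidefinite complementarity problems~\cite{ChenTseng2003}, and tie
its parameter to the distance from the cone.

\begin{theorem}\label{thm:smooth}
Fix a unitarily invariant norm and $0<\epsilon\le1$. For $A\in\Sym^n$ define
\[
 F_\epsilon(A)=\tfrac12\Bigl(A+\bigl(A^2+4\mu(A)^2I\bigr)^{1/2}\Bigr),
 \qquad \mu(A)=\epsilon\,\frac{\norm{\Pm(A)}}{\norm{I_n}} .
\]
Then $F_\epsilon(A)\succeq\Pp(A)$ and
$\norm{F_\epsilon(A)-\Pp(A)}\le\epsilon\norm{A-\Pp(A)}$. In particular,
$F_\epsilon$ is a retraction onto $\Sym^n_+$. Moreover,
\begin{equation}\label{eq:smooth}
 \Lip F_\epsilon\le\frac1\pi\log\log\Bigl(2+\frac{\norm{I_n}}\epsilon\Bigr)+5 .
\end{equation}
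\end{theorem}
\begin{proof}
Let $f_\mu(x)=\frac12(x+\sqrt{x^2+4\mu^2})$. Then $f_0(x)=\max(x,0)$ and
$0\le\partial f_\mu/\partial\mu\le1$, which proves the first two assertions.

For \eqref{eq:smooth}, suppose that $\delta:=\norm{\Pm(A)}\ge\norm{\Pm(B)}$. If
$\delta=0$, then $F_\epsilon$ fixes both matrices. Otherwise let
$\mu=\mu(A)>0$. The identities $f_\mu(x)-f_\mu(-x)=x$ and
$f_\mu(x)f_\mu(-x)=\mu^2$ imply
\[
 f_\mu(x)-f_\mu(y)=\Bigl(1-\frac b{a+b}\Bigr)(x-y),
 \qquad a=f_\mu(x),\quad b=f_\mu(-y).
\]
All eigenvalues of $A$ and $B$ are at least $-\delta$. For $x,y\ge-\delta$ we
have $a\ge\mu^2/(\delta+\mu)$ and $b\le\delta+\mu$. Thus \eqref{eq:loewner} and
\eqref{eq:near}, with $W=2\log(2+\norm{I_n}/\epsilon)$, give
\[
 \norm{f_\mu(A)-f_\mu(B)}\le\Bigl(\frac1\pi\log W+3.2\Bigr)\norm{A-B}.
\]
Since $\norm{\Pm(\cdot)}$ is the distance to the cone, we also have
\[
 \norm{f_\mu(B)-f_{\mu(B)}(B)}\le\norm{I_n}\,|\mu(A)-\mu(B)|
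 \le\epsilon\norm{A-B}.
\]
Adding the two bounds proves \eqref{eq:smooth}.
\end{proof}

Let $\rho_n$ denote the infimum of $\Lip F$ over all repairs $F$ on $\Sym^n$.

\begin{corollary}\label{cor:rho}
Let $n\ge3$. In every unitarily invariant norm,
$\rho_n\le\pi^{-1}\log\log(n+2)+5$. In the trace norm,
\[
 \rho_n=\frac1\pi\log\log n+O(1).
\]
The same holds if only retractions onto the cone are allowed.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:smooth} with $\epsilon=1$ and $\norm{I_n}\le n$, and
Theorem~\ref{thm:lower} with $t=1/n$.
\end{proof}

\subsection{When the dimension is infinite}
Let $\mathcal T$ be the real Banach space of self-adjoint trace class operators
on an infinite-dimensional Hilbert space, and let $\mathcal T_+$ be its cone of
positive operators. This cone is closed, and
$\mathcal T=\mathcal T_+-\mathcal T_+$.

\begin{corollary}\label{cor:decomposition}
There are no Lipschitz maps $P_+,P_-:\mathcal T\to\mathcal T_+$ with
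$A=P_+(A)-P_-(A)$ for all $A\in\mathcal T$. There is also no Lipschitz
retraction of $\mathcal T$ onto $\mathcal T_+$, or onto the set of density
operators $\{A\in\mathcal T_+:\tr A=1\}$.
\end{corollary}
\begin{proof}
Embed $\Sym^n$ in $\mathcal T$ using $n$ orthonormal vectors. Let
$c:\mathcal T\to\Sym^n$ take the entrywise real part of the compression to
these vectors. The map $c$ is linear and contractive, preserves positivity, and
is the identity on $\Sym^n$.

Suppose that $P$ is $L$-Lipschitz and is either a map $P_+$ as in the statement
or a retraction onto $\mathcal T_+$. The maps $A\mapsto c(P(\tau A))/\tau$ on
$\Sym^n$ are $L$-Lipschitz, take values in $\Sym^n_+$, and dominate $A$ when
$A\succeq0$. Their values at $0$ tend to $0$ as $\tau\to\infty$. By the
Arzel\`a--Ascoli theorem, a subsequence converges to an $L$-Lipschitz repair.
So $\rho_n\le L$ for every $n$, contradicting Corollary~\ref{cor:rho}.

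Suppose next that $P$ is an $L$-Lipschitz retraction onto the density
operators. Using one more basis vector, put
$F(A)=c\bigl(P(A\oplus[1-\tr A])\bigr)$. This map is $2L$-Lipschitz, takes values
in $\Sym^n_+$, and fixes every $A\succeq0$ in the unit ball. For large $n$ this
contradicts Theorem~\ref{thm:lower}.
\end{proof}

\section{Optimality of $\Pp$ in other norms}\label{sec:rigid}
The proof of Theorem~\ref{thm:lower} used large multiplicities to hold
eigenvalues in place. If we do not keep track of the dimension, the same idea
works in any norm with $\norm{I_n}\to\infty$, and it loses nothing in the
constant. Write $\Lip_n\Pp$ for the Lipschitz constant of $\Pp$ on $\Sym^n$.

\begin{theorem}\label{thm:rigid}
Fix a unitarily invariant norm.
\begin{enumerate}[i)]
\item If it is equivalent to the spectral norm, then $\sup_n\rho_n<\infty$.
\item Otherwise $\sup_n\rho_n=\sup_n\Lip_n\Pp$, whether or not these are finite.
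\end{enumerate}
\end{theorem}

Together with Kosaki's characterization~\cite{Kosaki1992}, this identifies all
unitarily invariant norms in which semidefiniteness can be restored with a
dimension-independent Lipschitz constant. The last step of the proof is related
to the differentiability of operator Lipschitz functions~\cite{JW1975}; see
also~\cite{MSZ2026}, where a point of nondifferentiability is shown to force
boundedness of triangular truncation.

\begin{proof}
Part i) follows from \eqref{eq:smooth}. For part ii), put
$\nu_N=\norm{I_N}$, so that $\nu_N\to\infty$. As $\Pp$ is a repair,
$\rho_n\le\Lip_n\Pp$. Conversely, let $\sup_n\rho_n<L<\infty$. By
Lemma~\ref{lem:average}, there is an equivariant $L$-Lipschitz repair in every
dimension. We must show that $\Pp$ is $L$-Lipschitz.

\emph{Reduction to a scalar function.}
Fix an integer $k$, a finite set $\Sigma\subset\mathbb R$ containing $0$, and
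$\xi>0$. Let $G=G_-\oplus G_+\oplus0_{N_3}$ be diagonal, where $G_-$ contains
each negative element of $\Sigma$ exactly $N_1$ times and $G_+$ contains each
positive element exactly $N_2$ times. The integers $N_1\le N_2\le N_3$ will be
chosen in this order. Let $F$ be an equivariant $L$-Lipschitz repair in the
dimension of $H:=0_k\oplus G$, and let $\phi=\phi_H$.

Let $A\in\Sym^k$ have its spectrum in $\Sigma$. Then
\[
 \norm{F(A\oplus G)-F(H)}\le L\norm{A}\le c:=Lk\max_{x\in\Sigma}|x| .
\]
Every $x\in\Sigma$ has multiplicity at least $N_1$ in $G$, so
$|\phi_{A\oplus G}(x)-\phi(x)|\le c/\nu_{N_1}$. The leading $k\times k$ block of
$F(A\oplus G)$ is therefore within $kc/\nu_{N_1}$ of $\phi(A)$. If $N_1$ is
large enough, it follows that
\begin{equation}\label{eq:phi1}
 \norm{\phi(A)-\phi(B)}\le L\norm{A-B}+\xi
\end{equation}
for all $A,B\in\Sym^k$ with spectra in $\Sigma$. Padding with zeros extends this
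to smaller matrices.

Next, $F(\Pp(H))\succeq\Pp(H)$ and $\norm{F(\Pp(H))-F(H)}\le L\norm{G_-}$.
Compressing to the eigenspace of a positive $x\in\Sigma$ gives
$(x-\phi(x))\nu_{N_2}\le L\norm{G_-}$. Finally, $F(0)=0$ gives
$\phi(0)\nu_{N_3}\le\norm{F(H)}\le L\norm{G_-\oplus G_+}$. Recall that
$\phi\ge0$. Choosing first $N_2$ and then $N_3$ large enough, we get
\begin{equation}\label{eq:phi2}
 \phi(x)\ge\max(x,0)-\xi\quad(x\in\Sigma),\qquad0\le\phi(0)\le\xi .
\end{equation}

Now let $k\to\infty$ and $\xi\to0$, and let $\Sigma$ increase to $\mathbb Q$. By
\eqref{eq:phi1} and \eqref{eq:phi2}, $0\le\phi(x)\le L|x|+2\xi$. So a
subsequence of these functions converges at every rational point. The limit is
$L$-Lipschitz, and extends to $\mathbb R$. Since matrices with rational
eigenvalues are dense, the extension, again called $\phi$, satisfies
\begin{equation}\label{eq:phi3}
 \max(x,0)\le\phi(x)\le L|x|,\qquad
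 \norm{\phi(A)-\phi(B)}\le L\norm{A-B}
\end{equation}
for all real $x$ and all symmetric $A,B$ of any common order.

\emph{Reduction to a piecewise linear function.}
The properties \eqref{eq:phi3} are inherited by
\[
 \phi_T(x)=\frac1T\int_0^Te^{-s}\phi(e^sx)\,ds .
\]
For $x>0$, shifting the interval of integration by $\log x$ shows that
\[
 |\phi_T(\pm x)-x\,\phi_T(\pm1)|\le2Lx|\log x|/T .
\]
Choose $T\to\infty$ along a sequence for which $\phi_T(\pm1)\to c_\pm$. Then
$1\le c_+\le L$ and $c_-\ge0$, and $\phi_T$ converges pointwise to
\[
 \psi(x)=c_+\max(x,0)+c_-\max(-x,0).
\]
This function also satisfies \eqref{eq:phi3}. Since
$\psi(A)+c_-A=(c_++c_-)\Pp(A)$, we conclude that
\[
 \norm{\Pp(A)-\Pp(B)}\le\frac{L+c_-}{c_++c_-}\norm{A-B}\le L\norm{A-B},
\]
where the last step uses $L\ge c_+\ge1$.
\end{proof}

\end{document}
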